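# Sharp Limits on the Gain of Joint over Separate Analysis in Signal Classification

Claude

*Autonomous unpublished manuscript*

**Summary.** Features tested in $J$ independent studies can be classified either by their joint posterior probabilities or by comparing each p-value with a separate cutoff. Xiang, Zhao and Cai proved that the first approach is optimal under marginal false discovery rate control, and measured its advantage by simulation. This paper determines how large that advantage can be when the model is known and both approaches work at the same error level. Suppose that the oracle has power $\beta$ for a given class. For normal shift alternatives, fixed cutoffs can always achieve power $\Phi\{\Phi^{-1}(\beta)/\sqrt J\}^J$, and this cannot be improved for any $\beta$ or $J$. For log-concave and for arbitrary monotone alternatives, the worst case is found with its exact constant as $\beta\to0$. With two studies, the largest gains in these three families are asymptotically $\{\pi\log(1/\beta)\}^{1/2}$, $\log(1/\beta)$ and $1/\beta$. When all non-null classes are of interest and the alternatives are normal shifts, the type of error control matters. Set-specific control at levels below $1/2$ gives cutoffs a guarantee in terms of the overall oracle power. Under total control with three or more studies, the oracle can have overall power near one while every valid cutoff rule has power near zero.

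*Keywords:* Integrative Analysis, Marginal False Discovery Rate, Rectangular Rejection Region, Signal Classification, Worst-case Power

## 1. Introduction

### 1.1. Overview

A feature tested in several studies may be null in some and non-null in others. Recovering this configuration is the signal classification problem of Xiang et al. (2019). They derived oracle rules that maximize the expected number of correct classifications under a total or a set-specific error constraint. They also introduced a simpler competitor, the adjusted separate discovery procedure, which uses one cutoff for each class and each study. The competitor was less powerful in their simulations.

Optimality alone does not say whether this difference is a few percent or several orders of magnitude. Its size matters because cutoff rules are easy to report and can be applied to thresholded lists of discoveries. This paper asks how far the oracle can improve on the best cutoffs, over all class proportions and signal strengths.

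Table 1 gives the answer for two studies and one class of interest. For normal shifts the answer is exact. The oracle makes at most 1.35 times as many correct classifications as the best cutoffs when its power is 0.9, and at most twice as many when its power is 0.5. The factor is about 3 at power 0.1 and about 4 at power 0.01.

**Table 1.** Worst-case power of the best cutoffs when $J=2$ and the oracle has power $\beta$. Asymptotic entries refer to $\beta\to0$.

| Alternatives | Worst-case cutoff power | Largest gain of the oracle |
|---|---|---|
| Normal shift | $=\Phi\{\Phi^{-1}(\beta)/\sqrt2\}^2$ | $\sim\{\pi\log(1/\beta)\}^{1/2}$ |
| Log-concave | $\sim\beta/\log(1/\beta)$ | $\sim\log(1/\beta)$ |
| Monotone | $\sim\beta^2$ | $\sim1/\beta$ |

The difficulty is that the false discovery rate constrains an average. It is easy to fit a large rectangle inside the oracle region. However, the rectangle may omit the most convincing features, whose small error probabilities offset the errors made elsewhere, and it may then be invalid. In the first two rows of the table this difficulty can be overcome, exactly in the first and asymptotically in the second. In the third row it changes the order of the answer.

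### 1.2. Related work

The optimality of posterior thresholding under marginal false discovery rate control was established by Sun and Cai (2007) for one sequence, by Heller and Yekutieli (2014) for replicability analysis, and by Xiang et al. (2019) for several classes. Rectangular regions remain useful because they permit error control under weak assumptions, as in Bogomolov and Heller (2018) and Zhao and Nguyen (2020).

The closest earlier comparison is due to Chi (2008). For testing a global null with multivariate p-values, he compared rectangles with optimal regions in a fixed model with a bounded alternative density, as the error level approaches its smallest attainable value. Dubey and Huo (2026) considered quantized p-values under family-wise error control. They showed that, in a fixed smooth model, the loss of power decays as the inverse square of the number of quantization cells. The bounds below are instead uniform over models, allow an arbitrary mixture of competing classes, and come with matching examples. No earlier sharp bounds of this kind are known to the author.

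Several classical ideas are used: the Neyman–Pearson argument, Chebyshev's association inequality, and the slicing of a Gaussian set along parallel lines, as in the symmetrization of Ehrhard (1983). The extremal regions are the combination regions of Stouffer et al. (1949) and Fisher (1932). The question also has an analogue in bilateral trade, where fixed prices can lose a logarithmic factor (Colini-Baldeschi et al., 2017).

### 1.3. Organization of the paper

Section 2 turns the comparison into an extremal problem on the unit cube. Section 3 states the results, and Section 4 discusses their scope. Proofs are in Section 5, with two elementary lemmas in the Appendix.

## 2. Problem formulation

### 2.1. Definitions

Fix $J\ge2$ and consider $m$ independent features. Feature $i$ has class $\theta_i\in\{0,1\}^J$, with $\mathbb P(\theta_i=k)=\pi_k$. Given its class, its p-values $P_{1i},\dots,P_{Ji}$ are independent. The $j$th is uniform if $\theta_{ji}=0$ and has density $f_j$ otherwise. The index $i$ is dropped when it is not needed.

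Three nested families of models are considered. In each of them the proportions $\pi_k$ are unrestricted.

- $\mathcal M$ (monotone): each $f_j$ is positive and nonincreasing on $(0,1)$.
- $\mathcal L$ (log-concave): in addition, $\log f_j(P)$ has a log-concave density when $P$ is uniform. The beta alternatives $f_j(p)=ap^{a-1}$, $0<a<1$, are examples.
- $\mathcal N$ (normal shift): $P_j=1-\Phi(X_j)$, where $X_j\sim N(\mu_j,1)$ under the alternative and $\mu_j>0$.

A rule $\delta$ assigns some features to classes of interest and leaves the others unclassified. Its *power for class $k$* is the expected number of correct assignments to $k$, divided by $m\pi_k$.

As in Xiang et al. (2019), $\mathrm{smFDR}_k$ is the expected number of incorrect assignments to $k$ divided by the expected number of all assignments to $k$, with $0/0=0$. The same ratio pooled over the classes of interest is $\mathrm{tmFDR}$, and the expected total number of correct assignments is $\mathrm{tETP}$. In this paper each set of interest consists of one nonzero class.

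DEFINITION 1 (CUTOFF RULE). *A cutoff rule is specified by constants $c_{kj}\in[0,1]$. It assigns a feature to class $k$ if $P_j<c_{kj}$ whenever $k_j=1$ and $P_j>c_{kj}$ whenever $k_j=0$. The regions of different classes must be disjoint.*

The constants may depend on the model. Thus the best cutoff rule is an oracle version of adjusted separate discovery with nonoverlapping regions.

### 2.2. The comparison problem

Fix $0<\alpha<1$ and put $r=\alpha/(1-\alpha)$. First suppose that there is one class $k$ of interest, with $\pi_k>0$. The two error criteria then agree, and a rule is called *valid* if $\mathrm{smFDR}_k\le\alpha$.

DEFINITION 2 (WORST-CASE CUTOFF POWER). *Consider all models in a family $\mathcal F$, and all classes $k$, for which some valid rule has power at least $\beta$. In each case take the supremum of the powers of valid cutoff rules. The infimum of these suprema is $\Psi_{\mathcal F}(\beta)$.*

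The ratio $\beta/\Psi_{\mathcal F}(\beta)$ measures the largest gain from joint analysis.

A change of variables gives the problem a geometric form. Let $F_j$ be the distribution function of $f_j$, and set

$$
\big(U_j,\;u_j(U_j)\big)=\begin{cases}\big(F_j(P_j),\;1/f_j(P_j)\big),&k_j=1,\\ \big(1-P_j,\;f_j(P_j)\big),&k_j=0.\end{cases}
$$

Under class $k$, the vector $U$ is uniform on $(0,1)^J$. Each $u_j$ is positive and nondecreasing, with integral one. When $k_j=1$, every such function arises from a monotone alternative: take $f_j(p)=1/u_j(s)$ at $p=\int_0^su_j$.

Let $T_k$ be the posterior probability that the class is not $k$. Let $k^S$ denote $k$ with the coordinates in $S$ reversed. The posterior odds $T_k/(1-T_k)$ at $U=s$ equal

$$
W(s)=\sum_{\emptyset\ne S\subseteq\{1,\dots,J\}}\frac{\pi_{k^S}}{\pi_k}\prod_{j\in S}u_j(s_j).\tag{1}
$$

For any rule, put $\phi(s)=m^{-1}\sum_i\mathbb P(\delta_i=k\mid U_i=s)$. Given $U_i$, the decision $\delta_i$ is independent of $\theta_i$. The expected numbers of correct and incorrect assignments to $k$ are therefore $m\pi_k\int\phi$ and $m\pi_k\int\phi W$. Hence the power is $\int\phi$, and validity means

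$$
\int\phi W\le r\int\phi.\tag{2}
$$

Write $|A|$ for volume and $\langle h\rangle_A=|A|^{-1}\int_Ah$. A *down-set* is a measurable set that contains every point lying coordinatewise below one of its points. A *box* is a set $B(s)=\prod_j(0,s_j)$ with $s\in(0,1]^J$.

Nonempty cutoff regions are exactly the boxes. A box $B$ has power $|B|$, and it is valid if and only if $\langle W\rangle_B\le r$. Rescaling coordinates shows that, for boxes $B\subseteq B'$ and nondecreasing $h$,

$$
\langle h\rangle_B\le\langle h\rangle_{B'}.\tag{3}
$$

## 3. Main results

Throughout, $\ell=\log(1/\beta)$. Asymptotic statements refer to $\beta\to0$ with $J$ fixed.

### 3.1. Normal shift alternatives

The exact solution rests on the following Gaussian inequality. Inequalities between vectors are coordinatewise.

PROPOSITION 1. *Let $Z\sim N(0,I_J)$, and let $A\subset\mathbb R^J$ be a down-set with $\mathbb P(Z\in A)=\Phi(z)\in(0,1)$. There is a $y\in\mathbb R^J$ such that $\mathbb P(Z\le y)\ge\Phi(z/\sqrt J)^J$ and*

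$$
\mathbb E(e^{a\cdot Z}\mid Z\le y)\le\mathbb E(e^{a\cdot Z}\mid Z\in A)\quad\text{for all }a\ge0.\tag{4}
$$

*If $A$ is also closed and convex, it contains the orthant $\{x:x\le y\}$.*

REMARK 1. The same orthant works for every $a$. Relative to its number of correct assignments, it therefore makes no more errors than $A$ against each competing class.

THEOREM 1. *For every $J\ge2$ and $\alpha,\beta\in(0,1)$,*

$$
\Psi_{\mathcal N}(\beta)=\Phi\left\{\frac{\Phi^{-1}(\beta)}{\sqrt J}\right\}^J .
$$

*Consequently $\beta/\Psi_{\mathcal N}(\beta)\sim J^{-J/2}(4\pi\ell)^{(J-1)/2}$.*

At power one half the largest gain is exactly $2^{J-1}$. The extremal models have signals that are rare, strong and shared by all studies.

### 3.2. Log-concave and monotone alternatives

For $0<x<1$, let

$$
H_n(x)=x\sum_{i=0}^{n-1}\frac{\log^i(1/x)}{i!},\qquad H_0(x)=0.
$$

This is the probability that a product of $n$ independent uniform variables is at most $x$. It is concave in $x$ and increasing in $n$. For $n\ge1$, $H_n^{-1}(\beta)\sim(n-1)!\,\beta/\ell^{n-1}$.

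THEOREM 2. *Let $b=H_J^{-1}(\beta)$ and $\kappa=\beta^{-1}\sum_{n=1}^{J-1}H_n(b)$. For all $\alpha,\beta\in(0,1)$,*

$$
e^{-\kappa}b\le\Psi_{\mathcal L}(\beta)\le b .
$$

*Here $\kappa\le J-1$ and $\kappa=O(1/\ell)$, so that $\Psi_{\mathcal L}(\beta)\sim(J-1)!\,\beta/\ell^{J-1}$.*

Without log-concavity, the only property of $W$ that will be used is monotonicity.

PROPOSITION 2. *For each $J\ge2$ and $0<\varepsilon<1/2$ there is a $\beta_0>0$ with the following property. Let $W$ be nondecreasing and integrable on $(0,1)^J$, and let $A$ be a down-set of volume $\beta\in(0,\beta_0)$. Then some box $B\subseteq A$ satisfies*

$$
\langle W\rangle_B\le\langle W\rangle_A,\qquad |B|\ge(1-2\varepsilon)(J-2)!\,\beta^2/\ell^{J-2}.
$$

THEOREM 3. *For all $\alpha,\beta\in(0,1)$, $\Psi_{\mathcal M}(\beta)\le\beta H_{J-1}^{-1}(\beta)$. This bound is asymptotically exact:*

$$
\Psi_{\mathcal M}(\beta)\sim(J-2)!\,\frac{\beta^2}{\ell^{J-2}} .
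$$

The exponent of $\beta$ is two for every number of studies. In the extremal model, one study is almost uninformative except on a rare event, where it is decisive. The oracle uses the whole of that event to offset its errors elsewhere, which a large box cannot do.

REMARK 2. The examples for Theorems 1 and 2 remain effective if the cutoff rule is allowed any fixed error level below one. The much larger gain in Theorem 3 depends on comparing the rules at the same level. Indeed, (2) and Markov's inequality give $|\{W\le(1+\gamma)r\}|\ge\gamma\beta/(1+\gamma)$ for $\gamma>0$. This down-set must contain points whose coordinate product is at least $H_J^{-1}\{\gamma\beta/(1+\gamma)\}$, up to an arbitrarily small error. The corresponding boxes have error odds at most $(1+\gamma)r$, so a fixed relaxation of the level leaves only a polylogarithmic gain.

### 3.3. Set-specific and total error control

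Now let every nonzero class be of interest. Define the *overall power* to be $\mathrm{tETP}/\{m(1-\pi_0)\}$, and put $\Psi_{\mathcal N}(0)=0$ and $\Psi_{\mathcal N}(1)=1$.

THEOREM 4. *Consider normal shift models with $0<\pi_0<1$.*

*(i) Suppose that $\delta$ has overall power $\beta$ and satisfies $\mathrm{smFDR}_k\le\alpha_k$ for all $k\neq0$, where $\alpha_k\le\alpha<1/2$. Some cutoff rule satisfies the same constraints and has overall power at least $\Psi_{\mathcal N}\{(1-r)\beta\}$. The factor $1-r$ can be removed if $\delta$ assigns a feature to $k$ only when $T_k<1/2$.*

*(ii) Suppose that $\delta$ has the form of the total error oracle: it chooses the nonzero class with the smallest $T_k$, provided that this value is at most a threshold $t<1$. Suppose that $\mathrm{tETP}(\delta)>0$, and let $\beta_{\min}$ be the smallest positive power of $\delta$ for a class. Some cutoff rule has $\mathrm{tmFDR}$ no larger than that of $\delta$ and retains a fraction $\Psi_{\mathcal N}(\beta_{\min})/\beta_{\min}$ of its $\mathrm{tETP}$.*

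*(iii) Let $J\ge3$ and $\alpha,\varepsilon\in(0,1)$. There is a model in which some rule with $\mathrm{tmFDR}\le\alpha$ has overall power at least $1-\varepsilon$, while every cutoff rule with $\mathrm{tmFDR}\le\alpha$ has overall power at most $\varepsilon$.*

REMARK 3. Total control lets accurate assignments to one class offset errors in another. A class that contributes almost no discoveries can then determine the power of the whole procedure. This is why, for $J\ge3$, the quantity $\beta_{\min}$ in part (ii) cannot be replaced by the overall power.

## 4. Discussion

These results bound the advantage of every valid procedure over the best fixed cutoffs, since (2) covers data-driven procedures as well as oracles. They compare the shapes of decision regions in a known model and do not include the cost of estimating the cutoffs. The examples concern cutoff rules as in Definition 1. They are not claimed for randomized cutoffs, or for overlapping rectangles that are resolved using the joint posterior.

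Two questions remain. The functions $\Psi_{\mathcal L}$ and $\Psi_{\mathcal M}$ have been determined sharply only as $\beta\to0$. It is also not settled here whether the phenomenon in Theorem 4(iii) can occur with two studies.

## 5. Proofs of the theoretical results

Chebyshev's association inequality is used in the following form: two nondecreasing functions of one random variable have nonnegative covariance.

### 5.1. Proof of Proposition 1

*The case $z\ge0$.* Take $y_j=z/\sqrt J$ for all $j$, which gives the required probability. Given $a\ge0$ with $a\ne0$, put $w=a/\|a\|$ and $V=w\cdot Z$. Write $Z=Z^\perp+Vw$, where $Z^\perp$ is independent of $V$.

Since $w\ge0$, the function $p(t)=\mathbb P(Z^\perp+tw\le y)$ is nonincreasing. It vanishes for $t>z$, because $w\cdot y\le z$. Chebyshev's inequality, followed by Lemma 1, gives

$$
\mathbb E(e^{\|a\|V}\mid Z\le y)=\frac{\mathbb E\{e^{\|a\|V}p(V)\mid V\le z\}}{\mathbb E\{p(V)\mid V\le z\}}\le\mathbb E(e^{\|a\|V}\mid V\le z)\le\mathbb E(e^{\|a\|V}\mid Z\in A).
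$$

*The case $z<0$.* Write $\mathbb E_A$ for expectation given $Z\in A$, and put $\beta=\Phi(z)$. Since $A$ is a down-set, $\mathbb E_AZ\le0$. Choose a unit vector $w\ge0$ of which $\mathbb E_AZ$ is a multiple. In the decomposition $Z=Z^\perp+Vw$, this ensures that $\mathbb E_AZ^\perp=0$. Set $y=zw$.

The section of $A$ through $Z^\perp$ in direction $w$ is a lower half-line, possibly empty or the whole line. Let $q=q(Z^\perp)$ be its Gaussian measure. Given $Z\in A$, the variable $\xi=\Phi(V)/q$ is uniform and independent of $Z^\perp$. Also $\mathbb E_A(1/q)\le1/\beta$, so Jensen's inequality gives $\mathbb E_A\log q\ge\log\beta$.

The function $K(x)=\Phi^{-1}(e^x)$ is increasing and convex, being the inverse of $\log\Phi$. Since $V=K(\log\xi+\log q)$,

$$
\mathbb E_A(V\mid\xi)\ge\Phi^{-1}(\xi\beta).
$$

Conditional Jensen's inequality and then Chebyshev's inequality yield

$$
\mathbb E_Ae^{a\cdot Z}\ge\mathbb E\prod_je^{a_jw_j\Phi^{-1}(\xi\beta)}\ge\prod_j\mathbb E\,e^{a_jw_j\Phi^{-1}(\xi\beta)}.\tag{5}
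$$

For fixed $\xi$, let $D(t)=t-\Phi^{-1}\{\xi\Phi(t)\}$. This equals $K(x)-K(x+\log\xi)$ at $x=\log\Phi(t)$, so it is nonnegative and nondecreasing. As $0\le w_j\le1$ and $z\le y_j$,

$$
w_j\Phi^{-1}(\xi\beta)=y_j-w_jD(z)\ge y_j-D(y_j)=\Phi^{-1}\{\xi\Phi(y_j)\}.
$$

The last variable has the law of $Z_j$ given $Z_j\le y_j$. Substitution in (5) proves (4).

To bound the probability of the orthant, note that the derivative of $t\mapsto\log\Phi(-\sqrt t)$ is

$$
-\tfrac12\Big\{\int_0^\infty e^{-v-v^2/(2t)}\,dv\Big\}^{-1}.
$$

This increases with $t$, so the function is convex. Since $\sum_jy_j^2=z^2$, it follows that $\sum_j\log\Phi(y_j)\ge J\log\Phi(z/\sqrt J)$.

*Containment.* Suppose that $A$ is closed and convex and that $y\notin A$. Then $a\cdot y>\sup_{x\in A}a\cdot x$ for some $a$, and $a\ge0$ because $A$ is a down-set. Inequality (4) fails for large multiples of $a$. Hence $y\in A$, and the orthant lies in $A$. ∎

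### 5.2. Proof of Theorem 1

Put $Z_j=\Phi^{-1}(U_j)$ and $z=\Phi^{-1}(\beta)$. For either value of $k_j$,

$$
u_j(U_j)=\exp(\mu_jZ_j-\mu_j^2/2).
$$

By (1), $W$ is a nonnegative combination of functions $e^{a\cdot Z}$ with $a\ge0$. If a valid rule has power at least $\beta$, Lemma 1 gives a down-set of volume $\beta$ with $\langle W\rangle_A\le r$. Proposition 1 then gives a valid box of volume at least $b=\Phi(z/\sqrt J)^J$.

For the converse, let only the classes $0$ and $k=(1,\dots,1)$ occur, and take every $\mu_j=M/\sqrt J$. Put

$$
V=J^{-1/2}\sum_jZ_j,\qquad g=e^{V-z}.
$$

Choose $\pi_0/\pi_k=r\exp(M^2/2-Mz)$, so that $W=rg^M$. The region $\{g\le1\}$ is valid and has power $\beta$.

Concavity of $\log\Phi$ gives $\prod_jU_j\le\Phi(V/\sqrt J)^J$. Thus $g>1$ whenever $\prod_jU_j>b$. By Lemma 2, for any $b'>b$ and all large $M$, no box of volume at least $b'$ is valid. This proves the formula. Its asymptotic form follows from $\Phi(-x)\sim e^{-x^2/2}/(x\sqrt{2\pi})$ and $z^2\sim2\ell$. ∎

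### 5.3. Proof of Theorem 2

Exponential tilting and reflection preserve log-concavity. Hence $\log u_j(U_j)$ has a log-concave density under class $k$. The distribution function $G_j$ of such a density is log-concave (Prékopa, 1973). Since $\log u_j=G_j^{-1}$, the function $x\mapsto\log u_j(e^x)$ is the inverse of $\log G_j$ and is convex. By (1), $W$ is convex as a function of $(\log s_1,\dots,\log s_J)$.

Let $A$ be the valid down-set of volume $\beta$ given by Lemma 1, and write $\mathbb E_A$ for expectation given $U\in A$. Let $q$ be the length of the section of $A$ through $U$ in the first coordinate. Given $U\in A$, the variable $\xi=U_1/q$ is uniform and independent of $(U_2,\dots,U_J)$. Define

$$
s_1=\exp(\mathbb E_A\log q),\qquad s_j=\exp(\mathbb E_A\log U_j)\quad(j\ge2).
$$

Jensen's inequality conditional on $\xi$, followed by monotonicity, gives

$$
\langle W\rangle_A\ge\mathbb E\,W(\xi s_1,s_2,\dots,s_J)\ge\langle W\rangle_{B(s)}.
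$$

Thus $B(s)$ is valid.

Let $\Gamma=-\sum_j\log U_j$ and $L=-\log b$. Among events of probability $\beta$, the event $\{\Gamma\ge L\}$ maximizes the conditional mean of $\Gamma$. Since $\mathbb E\log\xi=-1$,

$$
\log|B(s)|=1-\mathbb E_A\Gamma\ge1-L-\beta^{-1}\int_L^\infty H_J(e^{-t})\,dt=-L-\kappa .
$$

The last equality holds because the integral is $\sum_{n=1}^JH_n(b)$. This proves the lower bound. The statements about $\kappa$ follow from the formula for $H_n$.

For the upper bound, use the classes $0$ and $k=(1,\dots,1)$, and beta alternatives with $a=1/(M+1)$. Then $u_j(s)=(M+1)s^M$. The proportions can be chosen so that $W=rg^M$, where $g(s)=b^{-1}\prod_js_j$. The region $\{g\le1\}$ is valid and has volume $\beta$. Lemma 2 completes the proof as before. ∎

### 5.4. Proof of Proposition 2

Put $\psi=(1-2\varepsilon)(J-2)!\,\beta^2/\ell^{J-2}$, and suppose that no suitable box exists. All order terms below depend only on $J$ and $\varepsilon$. Define

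$$
F=\Big\{s:\prod_js_j<\psi\Big\},\qquad h_-=(\langle W\rangle_A-W)_+\mathbf 1_A,\qquad h_+=(W-\langle W\rangle_A)_+ .
$$

Then $|F|=H_J(\psi)=o(\beta)$. The function $h_-$ is nonincreasing, $h_+$ is nondecreasing, and $\int h_-=\int_Ah_+$. By supposition,

$$
\langle h_+\rangle_B>\langle h_-\rangle_B\quad\text{for every box }B\subseteq A\text{ with }|B|\ge\psi.\tag{6}
$$

Such boxes exist because $A\setminus F$ is nonempty. The common integral is therefore positive, and $W$ can be rescaled to make it one.

The first three steps show that almost all the mass of $h_-$ lies near a single face of the cube. The fourth derives a contradiction.

*Step 1: two consequences of (6).* If $h_-(s)>0$, then $B(s)\subseteq A$ and $h_+=0$ on $B(s)$. Hence $h_-$ vanishes outside $F$.

Let $A'=A\cap\{h_+\le2/\beta\}$. Markov's inequality gives $|A'|\ge\beta/2$. Call a box $B(t)$ *rich* if $\langle h_-\rangle_{B(t)}\ge2/\beta$. If $B(t)$ is rich and $s\in A'$, then (3) shows that the box $B(s)\cap B(t)$ has $\langle h_+\rangle\le2/\beta\le\langle h_-\rangle$. By (6),

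$$
\prod_j\min(s_j,t_j)<\psi\quad\text{for all }s\in A'.\tag{7}
$$

*Step 2: points with two small coordinates.* Define

$$
N=\binom J2\binom{3J-1}{J-1},\qquad c=\frac{\varepsilon}{2(N+J)},\qquad x=\frac{\psi}{c\beta}.
$$

Then $H_n(x)=O(\beta\ell^{n+1-J})$ for $n\le J$.

Suppose that a rich box $B(t)$ has volume $c\beta$ and two sides at most $\ell^{-2}$. By (7), $A'$ lies in the set where $\prod_j\min(s_j/t_j,1)<x$. For uniform $s$ these factors are independent. The $j$th is uniform with probability $t_j$ and equals one otherwise. With probability at least $1-2\ell^{-2}$, two or more factors equal one. Therefore

$$
|A'|\le H_{J-2}(x)+2\ell^{-2}H_J(x)=O(\beta/\ell),
$$

which is impossible for small $\beta$. So no such box is rich.

Let $F_2$ consist of the points of $F$ with at least two coordinates below $\ell^{-2}$. Put $\Delta=\log\{1/(c\beta\ell^4)\}/(2J)$. For each two-element set $I\subseteq\{1,\dots,J\}$ and each vector of nonnegative integers with $\sum_jn_j=2J$, consider the box with sides

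$$
t_j=e^{-\Delta n_j}\,\ell^{-2\cdot\mathbf 1(j\in I)}.
$$

There are at most $N$ such boxes. Each has volume $c\beta$ and two sides at most $\ell^{-2}$, so each carries $h_-$-mass below $2c$.

These boxes cover $F_2$. Given $s\in F_2$, let $I$ index two of its small coordinates and set $\sigma_j=-\log s_j-2\cdot\mathbf 1(j\in I)\log\ell$. All $\sigma_j$ are positive, and

$$
\sum_j\sigma_j\ge\{2-o(1)\}\ell>3J\Delta .
$$

Thus $\sum_j(\lceil\sigma_j/\Delta\rceil-1)\ge2J$, and the $n_j$ can be chosen with $\Delta n_j<\sigma_j$ for every $j$. Consequently $\int_{F_2}h_-\le2cN$.

*Step 3: only one face carries appreciable mass.* Every point of $F\setminus F_2$ has a coordinate below $t_0=\psi\ell^{2(J-1)}=o(\beta)$. The masses $M_j=\int_{\{s_j<t_0\}}h_-$ therefore sum to at least $1-2cN$.

If $M_j\ge2c$, the slab $\{s_j<c\beta\}$ is rich. Then (7) gives $\prod_{i\ne j}s_i<x$ on $A'\setminus F$. If this held for two indices, say 1 and 2, then

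$$
A'\setminus F\subseteq\Big\{s:\max(s_1,s_2)\prod_{j\ge3}s_j<x\Big\}.
$$

For $J=2$ the set on the right has volume $x^2$. For $J\ge3$, concavity of $H_{J-2}$ bounds its volume by $\mathbb E\{1/\max(U_1,U_2)\}H_{J-2}(x)=2H_{J-2}(x)$. Both bounds are $o(\beta)$, a contradiction.

Thus at most one $M_j$ is as large as $2c$. After relabeling coordinates, $M_J\ge1-2c(N+J)=1-\varepsilon$. By (3),

$$
\langle h_-\rangle_{B(s)}\ge(1-\varepsilon)/s_J\quad\text{whenever }s_J\ge t_0.\tag{8}
$$

*Step 4: integration along sections.* Write a point as $(v,y,t)$, where $y=(s_2,\dots,s_{J-1})$. Let $p$ be the product of the coordinates of $y$, with $p=1$ if $J=2$. Let $a=a(y,t)$ be the length of the section of $A$ in the first coordinate, and put

$$
D(y,t)=\int_0^ah_+(v,y,t)\,dv .
$$

Then $\int a=\beta$ and $\int D=1$.

If $t\ge t_0$ and $apt\ge\psi$, set $t'=\max\{t_0,\psi/(ap)\}\le t$. The box $B(a,y,t')$ lies in $A$ and has volume at least $\psi$. Monotonicity, (6) and (8) give

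$$
D/a\ge\langle h_+\rangle_{B(a,y,t')}>(1-\varepsilon)/t'.\tag{9}
$$

Discard four groups of sections:

- those with $t<t_0$, which have total volume at most $t_0$;
- those with $apt<\psi$, which lie in $F$;
- the remaining ones with $t'=t_0$, which have total volume at most $2t_0$ by (9);
- those with $p<p_0=\beta\ell^{-J}$, which have total volume at most $H_{J-2}(p_0)$.

Each group has volume $o(\beta)$. The set $Q$ of surviving pairs $(y,t)$ therefore satisfies $\int_Qa=\{1-o(1)\}\beta$. On $Q$, inequality (9) gives $a^2p\le\psi D/(1-\varepsilon)$. By the Cauchy–Schwarz inequality,

$$
\{1-o(1)\}\beta^2\le\int_Qa^2p\int_Q\frac1p\le\frac{\psi}{1-\varepsilon}\cdot\frac{\log^{J-2}(1/p_0)}{(J-2)!}=\{1+o(1)\}\frac{1-2\varepsilon}{1-\varepsilon}\,\beta^2 .
$$

This is false for small $\beta$. ∎

### 5.5. Proof of Theorem 3

Lemma 1 and Proposition 2 give the asymptotic lower bound, since $\varepsilon$ is arbitrary.

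For the upper bound, put $b=H_{J-1}^{-1}(\beta)$ and $g(s)=b^{-1}\prod_{j<J}s_j$. Fix $\gamma>0$ so small that $b+\gamma<1$ and $t_*=\beta\gamma(1+\gamma)<1$. By Lemma 2, choose $M$ such that $\gamma^2\langle g^M\rangle_{B'}\ge1$ for every $(J-1)$-dimensional box with $|B'|\ge b+\gamma$.

For $0<\eta<1$, let $v(t)=\eta$ when $t\le t_*$ and $v(t)=1$ otherwise. Take

$$
k=(1,\dots,1),\qquad u_j(s)=(M+1)s^M\ \ (j<J),\qquad u_J=v\Big/\int_0^1 v.
$$

Give positive probability only to $k$, $(1,\dots,1,0)$ and $0$. Their proportions can be chosen so that

$$
W(s)=r\,v(s_J)\{1+\gamma+\gamma^2g(s)^M\}.
$$

The region $A=\{g\le1\}\cup\{s_J\le t_*\}$ has volume $t_*+(1-t_*)\beta\ge\beta$. Moreover,

$$
r^{-1}\int_AW\le(1-t_*)\beta(1+\gamma+\gamma^2)+O(\eta)=|A|-t_*^2+O(\eta).
$$

So $A$ is valid when $\eta$ is small.

A valid box $B'\times(0,t)$ must satisfy

$$
(1-t_*/t)\{1+\gamma+\gamma^2\langle g^M\rangle_{B'}\}\le1.
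$$

This always implies $t\le\beta(1+\gamma)^2$. If $|B'|\ge b+\gamma$, it also implies $t\le2t_*$. Every valid box therefore has volume at most

$$
\max\{(b+\gamma)\beta(1+\gamma)^2,\;2t_*\}.
$$

Letting $\gamma\to0$ gives $\Psi_{\mathcal M}(\beta)\le\beta b$. ∎

### 5.6. Proof of Theorem 4

With $y=\Phi^{-1}(\beta)/\sqrt J$, differentiation gives

$$
\Psi_{\mathcal N}'(\beta)=\sqrt J\,\{\Phi(y)e^{y^2/2}\}^{J-1}.
$$

The expression $\Phi(y)e^{y^2/2}=(2\pi)^{-1/2}\int_0^\infty e^{yv-v^2/2}dv$ increases with $y$. Hence $\Psi_{\mathcal N}$ is convex and $\Psi_{\mathcal N}(\beta)/\beta$ is nondecreasing.

Write $W_k$ for the odds (1) of class $k$. In the Gaussian coordinates of Section 5.2, $W_k$ is continuous and convex. Since $\pi_0>0$, it is also unbounded and strictly increasing in some coordinate. In particular, each of its level surfaces has probability zero.

(i) Let $\beta_k$ be the power of $\delta$ for class $k$, and let $\beta_k^\circ$ be the part of that power coming from $\{W_k<1\}=\{T_k<1/2\}$. By (2) and Markov's inequality, $\beta_k^\circ\ge(1-r)\beta_k$. Under the additional condition in the statement, $\beta_k^\circ=\beta_k$.

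If $\beta_k^\circ>0$, choose $\tau_k\le1$ so that $A_k=\{W_k\le\tau_k\}$ has volume $\beta_k^\circ$. By Lemma 1, $A_k$ is valid at level $\alpha_k$. Proposition 1 gives a box inside $A_k$ that is valid at that level and has power at least $\Psi_{\mathcal N}(\beta_k^\circ)$. Give the other classes empty regions.

The sets $\{T_k<1/2\}$ are disjoint. The boxes thus have null intersections and, being open, are disjoint. Jensen's inequality with weights $\pi_k/(1-\pi_0)$ gives the result.

(ii) Up to null sets, the region assigned to $k$ is defined by

$$
W_k\le t/(1-t),\qquad \pi_{k^S}\prod_{j\in S}u_j\le\pi_k\quad\text{whenever }k^S\ne0.
$$

In Gaussian coordinates this is a closed convex down-set. If its power $\beta_k$ is positive, Proposition 1 gives a box inside it with no larger mean odds and with power at least $\Psi_{\mathcal N}(\beta_k)$.

Shrink that box until its power is exactly $\rho\beta_k$, where $\rho=\Psi_{\mathcal N}(\beta_{\min})/\beta_{\min}$. By (3), the mean odds do not increase. The resulting disjoint boxes have exactly $\rho$ times as many expected correct assignments as $\delta$, and at most $\rho$ times as many expected errors.

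(iii) Put $n=J-1\ge2$. For a small $\beta$, let $z=\Phi^{-1}(\beta)$ and $b=\Phi(z/\sqrt n)^n$. Choose $\beta$ so that $6b/\beta<\varepsilon/2$. Take $\mu_1=\dots=\mu_n=M/\sqrt n$, and for the moment allow $\mu_J=0$.

Give the classes $k=(1,\dots,1,0)$, $k'=(0,\dots,0,1)$ and $0$ the unnormalized weights

$$
1,\qquad Q,\qquad rQ+r\beta/2 .
$$

Choose $Q$ so that the last two weights sum to $\exp(M^2/2-Mz)$. Then $Q\to\infty$ as $M\to\infty$, and

$$
W_k=e^{M(V-z)},\qquad V=n^{-1/2}\sum_{j\le n}(\mu_j-X_j).
$$

Define the *surplus* of a rule as $r$ times the weight of its correct assignments, minus the weight of its incorrect ones. The surplus is nonnegative exactly when $\mathrm{tmFDR}\le\alpha$.

Consider the rule that assigns $k$ on $\{V\le z\}$ and $k'$ on $\{V>z,\ X_1\le\mu_1/2\}$. As $M\to\infty$, the first region contributes surplus $r\beta-o(1)$. The second contributes at least $-r\beta/2-\Phi(-\mu_1/2)$, and its power for $k'$ tends to one. For large $M$, this rule has positive surplus and overall power above $1-\varepsilon$.

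Now consider a cutoff rule. Apply Lemma 2 to the first $n$ coordinates, as in Section 5.2. For large $M$, a box for $k$ has negative surplus if its projection on those coordinates has volume at least $2b$. Every box for $k$ thus has surplus at most $2rb$. A box for $k'$ with power $p$ has surplus at most $-r\beta p/2$, and boxes for other classes have nonpositive surplus. Hence every cutoff rule with $p\ge6b/\beta$ has surplus at most $-rb$.

Fix such an $M$, large enough that also $1/(1+Q)<\varepsilon/2$. Now make $\mu_J$ positive but small. The probabilities of all events under all classes change by a uniformly small amount, so the strict margins above are preserved. The joint rule remains valid with overall power above $1-\varepsilon$. Every valid cutoff rule has power below $\varepsilon/2$ for $k'$, and hence overall power below $\varepsilon$. ∎

## A. Two auxiliary lemmas

### A.1. Reduction to a down-set

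LEMMA 1. *Let $W$ be nondecreasing and integrable on $(0,1)^J$, and let $0<\beta<1$. There are a number $\tau$ and a down-set $A$ of volume $\beta$ with $\{W<\tau\}\subseteq A\subseteq\{W\le\tau\}$. For any such $A$, and any $0\le\phi\le1$ with $\int\phi\ge\beta$,*

$$
\langle W\rangle_A\le\int\phi W\Big/\int\phi .
$$

*Proof.* Let $\tau$ be a $\beta$-quantile of $W$. For a suitable $t$, the down-set $\{W<\tau\}\cup\{W\le\tau,\ s_1\le t\}$ has volume $\beta$. Multiplying $\phi$ by $\beta/\int\phi$ reduces the inequality to the case $\int\phi=\beta$. It then follows by integrating $(\phi-\mathbf 1_A)(W-\tau)\ge0$. ∎

### A.2. Boxes under steep odds

LEMMA 2. *Let $g:(0,1)^n\to(0,\infty)$ be continuous and nondecreasing, with $g(s)>1$ whenever $\prod_js_j>b$, where $0<b<1$. For each $b'\in(b,1]$, $\langle g^M\rangle_B\to\infty$ as $M\to\infty$, uniformly over boxes with $|B|\ge b'$.*

*Proof.* Choose $0<\lambda<1$ with $\lambda^nb'>b$. The set $\{\lambda s:s\in(0,1]^n,\ \prod_js_j\ge b'\}$ is a compact subset of the open cube on which $g>1$. So $g\ge1+\eta$ on it, for some $\eta>0$. A fraction $(1-\lambda)^n$ of $B(s)$ lies above $\lambda s$. Hence $\langle g^M\rangle_{B(s)}\ge(1-\lambda)^n(1+\eta)^M$. ∎
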